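\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{Subgradients of $K$-convex functions in infinite dimensions:\\ necessary and sufficient conditions on the order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subgradient algorithms for variable inequalities were confined to finite dimensions by the lack of an existence theorem for subgradients. We determine when such a theorem holds in Banach spaces. For closed variable orders contained in a common cone, it holds if and only if that cone is Daniell. For Bishop--Phelps orders in reflexive spaces no common cone is needed, while for arbitrary closed orders it fails in every infinite dimensional space. For constant orders we prove the converse of Valadier's classical theorem: if every convex operator into a vector lattice has a subgradient, then the lattice is Dedekind complete.
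\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be real Banach spaces, $C\subseteq X$ a closed convex set and $F\colon X\to Y$. A \emph{variable order} is a mapping $K\colon Y\rightrightarrows Y$ whose values are closed pointed convex cones. The variable inequalities problem is:
\begin{equation}\label{prob}
\text{find }x\in C\text{ such that }0\in F(x)+K(F(x)).
\end{equation}
Its solution set is denoted by $S_*$. The function $F$ is \emph{$K$-convex} if
\begin{equation}\label{convex}
\lambda F(x)+(1-\lambda)F(x')-F(z)\in K(F(z))\quad\text{whenever } z=\lambda x+(1-\lambda)x',\ \lambda\in[0,1].
\end{equation}
A \emph{subgradient} of $F$ at $\hat x$ is a bounded linear operator $U\colon X\to Y$ with
\begin{equation}\label{subgrad}
F(x)-F(\hat x)-U(x-\hat x)\in K(F(\hat x))\quad\text{for all }x\in X,
\end{equation}
and $\partial F(\hat x)$ is the set of these operators.

Bello Cruz, Bouza Allende and Lucambio P\'erez \cite{BBL} introduced this model for $X=\RR^n$ and $Y=\RR^m$, and extended to it the subgradient algorithm of Robinson \cite{Rob}. They proved that subgradients exist if $K$ has closed graph and the cones $K(F(x))$ lie locally in one Daniell cone \cite[Theorem 3.7]{BBL}. Their proof uses compactness of bounded sets of matrices, and they identify the existence of subgradients as the main obstacle to working in infinite dimensions.

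For constant orders the existence question is classical. Subgradients exist when $Y$ is a Dedekind complete vector lattice, as shown by Valadier \cite{Val}; see also \cite{Lev}. Other sufficient conditions are due to Zowe \cite{Zow}, Fel'dman \cite{Fel} and Borwein \cite{Bor82,Bor84}. Less is known about necessity. Linke \cite{Lin} gave sublinear operators without subgradients, and N\'emeth \cite{Nem} characterized the spaces in which convex operators have directional minorants, which is a different requirement. The theorem of Bonnice, Silverman and To \cite{BS,To} says that the Hahn--Banach \emph{extension} property forces Dedekind completeness; see also \cite{Iof,Neh}. That property allows the operator to be prescribed on a subspace. The existence of a subgradient prescribes nothing, and it holds for every closed pointed convex cone in $\RR^m$, whether or not the order is a lattice.

In this paper we obtain exact conditions in both settings. For variable orders with closed graph and continuous $F$, the results are the following.
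\begin{itemize}
\item Theorem 3.7 of \cite{BBL} holds in Banach spaces with a given common cone $\cK$ if and only if $\cK$ is Daniell (Theorem \ref{thm-daniell}).
\item For Bishop--Phelps orders, the standard model in \cite{Eic,EH}, subgradients exist in every reflexive space with no common cone at all (Theorem \ref{thm-bp}).
\item Without any such structure, subgradients always exist if and only if $Y$ is finite dimensional (Theorem \ref{thm-closed}).
\end{itemize}
For constant orders we prove the converse of Valadier's theorem.
\begin{itemize}
\item A vector lattice is Dedekind complete if and only if every sublinear operator into it has at least one linear minorant (Theorem \ref{thm-lattice}). In an arbitrary ordered vector space, the existence of these minorants forces interpolation between any two chains (Theorem \ref{thm-chain}).
\end{itemize}
So, among vector lattices, the mere existence of subgradients is as strong as the full Hahn--Banach--Kantorovich theorem. To our knowledge these four statements are new. The sufficiency part of the first one is a short reduction to Fel'dman's theorem. The proof of the last one uses a tree of variables along which any linear minorant can be predicted, an idea taken from the elementary form of Shelah's black box \cite{She}.

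Section \ref{sec-2} collects definitions and known facts. Variable orders are treated in Section \ref{sec-3} and constant orders in Section \ref{sec-4}; these two sections are independent. Section \ref{sec-5} applies the existence theorems to problem \eqref{prob} in Hilbert spaces, and Section \ref{sec-6} discusses what remains open.

\section{Preliminaries}\label{sec-2}

All cones are convex and pointed, and cones in Banach spaces are closed. We write $u\preceq v$ when $v-u$ belongs to the cone under consideration, and $B[x,\rho]$ for the closed ball. A variable order is \emph{closed} if its graph is norm closed. The vector in \eqref{convex} is called a \emph{defect of $F$ at $z$}. An operator $p$ into an ordered vector space is \emph{sublinear} if it is positively homogeneous and $p(x+x')\preceq p(x)+p(x')$. A \emph{linear minorant} of $p$ is a linear $U$ with $Ux\preceq p(x)$ for all $x$.

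\begin{definition}
A cone $\cK$ in a Banach space $Y$ is
\begin{itemize}
\item \emph{normal} if there is $\nu$ such that $u\preceq v\preceq w$ implies $\|v\|\le\nu\max\{\|u\|,\|w\|\}$;
\item \emph{Daniell} if every decreasing sequence with a lower bound converges in norm;
\item \emph{well-based} if there is $w\in Y^*$ with $\|u\|\le\la w,u\ra$ for all $u\in\cK$.
\end{itemize}
\end{definition}

The following facts are standard. Well-based cones are Daniell, and so are subcones of Daniell cones. For a Daniell cone every decreasing net with a lower bound converges, since otherwise it would contain a decreasing sequence that is not Cauchy. A Daniell cone is normal: otherwise there would be $0\preceq u_n\preceq v_n$ with $\|u_n\|\ge1$ and $\|v_n\|\le2^{-n}$, and the partial sums of $\sum u_n$ would be increasing, bounded above and divergent.

The next result is due to Fel'dman \cite{Fel}; see also \cite{Bor84}.

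\begin{lemma}\label{lem-feldman}
Let $Y$ be ordered by a Daniell cone, let $p\colon X\to Y$ be sublinear and let $d\in X$. Then $p$ has a linear minorant $U$ with $Ud=p(d)$.
\end{lemma}
\begin{proof}
For a sublinear $q$ and $h\in X$, the net $q(x+th)-tq(h)$ decreases as $t\to\infty$ and is bounded below by $-q(-x)$. Its limit $q_h(x)$ is sublinear in $x$, $q_h\preceq q$ and $q_h(\pm h)=\pm q(h)$. A chain of sublinear operators below $p_d$ is bounded below by $x\mapsto-p_d(-x)$, so it has a sublinear pointwise limit. By Zorn's lemma there is a minimal sublinear $U\preceq p_d$. Then $U_h=U$ for every $h$, so $U$ is odd and hence linear. Finally, $U(\pm d)\preceq\pm p(d)$.
\end{proof}

We also use three classical theorems.
\begin{itemize}
\item[(F1)] A set of unit vectors in a Banach space contains a basic sequence, unless its weak closure is weakly compact and does not contain $0$ \cite[Theorem 1.5.6]{AK}. Every infinite dimensional Banach space contains a basic sequence.
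\item[(F2)] A Lipschitz function from an open subset of a finite dimensional space into a reflexive space is differentiable almost everywhere \cite[Chapter 6]{BL}.
\item[(F3)] If $\varphi\colon[0,h]\to\RR$ is continuous and its lower right Dini derivative is at most $L$ outside a countable set, then $\varphi(h)-\varphi(0)\le Lh$.
\end{itemize}

\section{On Variable Orders}\label{sec-3}

\subsection{Orders Inside a Common Cone}

\begin{theorem}\label{thm-daniell}
For a cone $\cK$ in a Banach space $Y$, the following are equivalent.
\begin{itemize}
\item[i)] $\cK$ is Daniell.
\item[ii)] $\partial F(\hat x)\ne\emptyset$ whenever $X$ is a Banach space, $K$ is a closed variable order, $F\colon X\to Y$ is continuous and $K$-convex, and $K(F(x))\subseteq\cK$ for all $x$ near $\hat x$.
\item[iii)] Statement ii) holds for $X=\RR$.
\end{itemize}
\end{theorem}

The theorem follows from the next two propositions.

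\begin{proposition}\label{prop-suff}
Let $\cK$ be Daniell and let $K$, $F$, $\hat x$ be as in ii). For every $d\in X$ the directional derivative $F'(\hat x;d)$ exists in norm and equals $Ud$ for some $U\in\partial F(\hat x)$. Moreover, $\partial F$ is bounded near $\hat x$.
\end{proposition}
\begin{proof}
Assume $\hat x=0$. Put $K_0=K(F(0))$ and $q_t(d)=(F(td)-F(0))/t$. For $0<t<t'$, relation \eqref{convex} gives
\begin{gather}
q_{t'}(d)-q_t(d)\in K(F(td)),\qquad q_t(d)+q_1(-d)\in K_0,\label{q1}\\
q_t(d)+q_t(d')-q_{t/2}(d+d')\in K\big(F(t(d+d')/2)\big).\label{q2}
\end{gather}
By \eqref{q1}, for small $t$ the quotient $q_t(d)$ decreases with respect to $\cK$ as $t\downarrow0$, and it is bounded below. Hence it converges in norm to some $p(d)$, and $p$ is positively homogeneous. Let $t\downarrow0$ in \eqref{q2} and in the first inclusion of \eqref{q1} with $t'=1$. Since $K$ is closed and $F$ is continuous,
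$$p(d)+p(d')-p(d+d')\in K_0,\qquad F(d)-F(0)-p(d)\in K_0 .$$
Thus $p$ is sublinear for the constant cone $K_0$, which is Daniell. Lemma \ref{lem-feldman} gives a linear $U$ that satisfies \eqref{subgrad} and $Ud=p(d)$.

If a linear $U$ satisfies \eqref{subgrad} at a point $x$ near $0$, then
$F(x)-F(x-h)\preceq Uh\preceq F(x+h)-F(x)$ with respect to $\cK$. As $\cK$ is normal and $F$ is bounded near $0$, these operators are uniformly bounded.
\end{proof}

\begin{proposition}\label{prop-nec}
If $\cK$ is not Daniell, there are a closed variable order $K$, with $K(y)\subseteq\cK$ for all $y$, and a continuous $K$-convex $F\colon\RR\to Y$ with $\partial F(0)=\emptyset$. If $\cK$ is normal, then $F$ is Lipschitz and every $K(y)$ is well-based.
\end{proposition}
\begin{proof}
Take a decreasing sequence that is bounded below and is not Cauchy. Its decrements over suitable disjoint intervals, after scaling, give unit vectors $d_n\in\cK$ and a vector $b\neq0$ such that
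\begin{equation}\label{sumdn}
\sum_{n\in A}d_n\preceq b\quad\text{for every finite }A\subset\NN .
\end{equation}
Hence $\la w,d_n\ra\to0$ for every $w$ in the dual cone. The dual cone separates points, so $0$ is the only possible weak cluster point of $(d_n)$. By (F1) we may assume that $(d_n)_{n\ge1}$ is a basic sequence. After discarding finitely many terms, $b$ is outside its closed span.

Let $E$ be the closed span of $b$ and the $d_n$. Each $y\in E$ has a unique expansion $y=\beta(y)b+\sum_n\gamma_n(y)d_n$, the coefficients are continuous, and $\gamma_n(y)\to0$. Put $J_n=\beta+\gamma_n$. Then
\begin{equation}\label{Jconv}
J_n(y)\to\beta(y)\quad\text{for every }y\in E .
\end{equation}
With $s_n=(-1/2)^n$, define
$$F(t)=|t|\,b+\sum_{n\ge1}\big(|t-s_n|-|t|\big)d_n .$$
The series converges uniformly, and $J_n(F(t))=|t-s_n|$. Moreover, $F$ is the limit of the functions $|t|(b-\sum_{n\le N}d_n)+\sum_{n\le N}|t-s_n|d_n$. By \eqref{sumdn}, all defects of $F$ therefore belong to $\cK$.

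For $t\in\RR$, let $K_t$ be the set of those $y\in\cK\cap E$ such that $J_n(y)\ge0$ for all $n$ and
$$J_n(y)\le J_m(y)\quad\text{whenever}\quad s_n<s_m<t\ \text{ or }\ t<s_m<s_n .$$
Each inequality is imposed on an open set of values of $t$, so $t\mapsto K_t$ has closed graph. If $t=\lambda x+(1-\lambda)x'$, the function $s\mapsto\lambda|x-s|+(1-\lambda)|x'-s|-|t-s|$ is nonnegative, nondecreasing for $s\le t$ and nonincreasing for $s\ge t$. So the defects of $F$ at $t$ belong to $K_t$. Extend $\beta$ and $J_1$ to elements of $Y^*$ and set $\tau(y)=J_1(y)^2-\beta(y)^2-1/4$. Then $\tau(F(t))=t$. Hence $K(y):=K_{\tau(y)}$ is closed and $F$ is $K$-convex.

Suppose that $U\in\partial F(0)$, regarded as a vector of $Y$. Since $K_0\subset E$, we have $U\in E$ and
$$|t-s_n|-|s_n|-tJ_n(U)\ge0\quad\text{for all }t\in\RR .$$
This forces $J_n(U)=(-1)^{n+1}$, contradicting \eqref{Jconv}.

Now let $\cK$ be normal. By \eqref{sumdn}, $\sum_n\gamma_n(y)d_n$ lies between $-\mu b$ and $\mu b$, where $\mu=\sup_n|\gamma_n(y)|$. Thus $\|y\|\le c\sup_n|J_n(y)|$ on $E$ for some $c$, and $F$ is Lipschitz. On $K_0$ this supremum equals $\beta(y)$. On $K_t$ with $t\neq0$ it is at most the sum of $J_n(y)$ over at most three indices: those for which $s_n$ equals $t$, or is nearest to $t$ from the left or from the right. So every $K_t$ is well-based.
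\end{proof}

\begin{remark}
The proposition applies to the positive cone of $L^\infty[0,1]$. There the constant order always admits subgradients, and so does each cone $K(y)$ used as a constant order. The failure is caused by the variation of the cones.
\end{remark}

\subsection{Bishop--Phelps Orders}

In this subsection $Y$ is reflexive and
\begin{equation}\label{bp}
K(y)=\{u\in Y\colon\|u\|\le\la\ell(y),u\ra\},
\end{equation}
where $\ell\colon Y\to Y^*$ is continuous from the norm to the weak topology. Such an order is closed. By the uniform boundedness principle, $\ell$ is locally bounded. We write $\ell_x=\ell(F(x))$.

\begin{example}
A common cone need not exist. Let $(e_n)_{n\ge0}$ be the unit basis of $\ell_2$, and let $\psi$ be a continuous function, supported in $[1,2]$, that takes the values $1$ and $-1$. Put $\ell(y)=2e_0+\sum_{n\ge1}\psi(2^n\|y\|)e_n$. For every neighborhood of $0$ and all large $n$, both $e_n$ and $-e_n$ belong to cones $K(y)$ with $y$ in that neighborhood.
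\end{example}

We use \eqref{convex} in the following form: for $z,d\in X$ and $s,t>0$,
\begin{equation}\label{slopes}
\frac{F(z+td)-F(z)}{t}-\frac{F(z)-F(z-sd)}{s}\in K(F(z)).
\end{equation}

\begin{lemma}\label{lem-lip}
A continuous function that is $K$-convex for the order \eqref{bp} is locally Lipschitz.
\end{lemma}
\begin{proof}
Choose $\rho,M>0$ with $\|F(x)\|\le M$ and $\|\ell_x\|\le M$ on $B[\hat x,2\rho]$. Take $x$ and $x+hd$ in $B[\hat x,\rho]$, with $\|d\|=1$ and $h>0$. Put $f(t)=F(x+td)$ and $w_t=\ell_{x+td}$. The closed span $Y_0$ of $f(\RR)$ is separable and reflexive, so $Y_0^*$ is separable. Split $[0,h)$ into countably many classes such that $\|(w_t-w_{t'})|_{Y_0}\|\le1$ whenever $t,t'$ are in the same class.

Let $t<t'$ be in the same class. Let $S_-$, $S$ and $S_+$ be the difference quotients of $f$ over $[t-\rho,t]$, $[t,t']$ and $[t',t'+\rho]$. Then $\|S_\pm\|\le c:=2M/\rho$, and \eqref{slopes} yields
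$$\|S-S_-\|\le\la w_t,S-S_-\ra,\qquad\|S_+-S\|\le\la w_{t'},S_+-S\ra .$$
Adding, $2\|S\|-2c\le\|S\|+2Mc$, that is, $\|S\|\le L:=2c(1+M)$.

Only countably many points of a class are isolated in it from the right. So (F3) applies to $\la w,f(\cdot)\ra$ for every unit $w\in Y^*$, and $\|f(h)-f(0)\|\le Lh$.
\end{proof}

\begin{theorem}\label{thm-bp}
Let $X$ be a Banach space, $Y$ a reflexive space and $K$ the order \eqref{bp}. If $F\colon X\to Y$ is continuous and $K$-convex, then $\partial F(\hat x)\ne\emptyset$ for every $\hat x\in X$, and $\partial F$ is locally bounded.
\end{theorem}
\begin{proof}
Assume $\hat x=0$, put $G=F-F(0)$, and keep $\rho$, $M$, $L$ from the previous proof. Fix a finite dimensional subspace $E\subseteq X$. By (F2), $F|_E$ has a derivative $D_z$, with $\|D_z\|\le L$, at almost every $z\in E$ with $\|z\|<\rho$. At such a point, take $d=x-z$, $t=1$ and $s\downarrow0$ in \eqref{slopes}. For all $x\in E$ we obtain
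\begin{equation}\label{atz}
\|F(x)-F(z)-D_z(x-z)\|\le\la\ell_z,F(x)-F(z)\ra-\la\ell_z,D_z(x-z)\ra .
\end{equation}
The last term does not pass to the limit as $z\to0$, because both factors converge only weakly. We therefore treat it as a separate unknown. Let $\mathcal A$ be the set of pairs $(V,m)$, with $V\colon E\to Y$ linear, $m\in E^*$, $\|V\|\le L$ and $\|m\|\le ML$, such that
\begin{equation}\label{setA}
\|G(x)-Vx\|\le\la\ell_0,G(x)\ra-m(x)\quad\text{for all }x\in E .
\end{equation}
This set is convex and weakly compact. If $z_k\to0$ are points of differentiability, then by \eqref{atz} a subsequence of $(D_{z_k},\ell_{z_k}\circ D_{z_k})$ converges weakly to an element of $\mathcal A$.

Fix $d\in E\setminus\{0\}$ and put $\mu=\liminf_{t\downarrow0}\la\ell_0,G(td)\ra/t$. By \eqref{setA}, $m(d)\le\mu$ for every $(V,m)\in\mathcal A$. For small $t>0$, Fubini's theorem gives $v\in E$ with $\|v\|\le t^2$ such that $D_z$ exists at almost every $z\in[v,v+td]$. The mean of $\la\ell_0,D_zd\ra$ over this segment is
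$$\frac{\la\ell_0,F(v+td)-F(v)\ra}{t}\ge\frac{\la\ell_0,G(td)\ra}{t}-2MLt .$$
So there are points of differentiability $z_k\to0$ with $\liminf_k\la\ell_0,D_{z_k}d\ra\ge\mu$. They produce a pair $(V,m)\in\mathcal A$ with $\la\ell_0,Vd\ra\ge\mu\ge m(d)$.

Thus the compact convex set $\{\ell_0\circ V-m\colon(V,m)\in\mathcal A\}\subset E^*$ contains, for each $d$, a functional that is nonnegative at $d$. By separation it contains $0$. For the corresponding $V$, inequality \eqref{setA} says that
\begin{equation}\label{onE}
G(x)-Vx\in K(F(0))\quad\text{for all }x\in E .
\end{equation}

Now give $\prod_{x\in X}B[0,L\|x\|]$ the product of the weak topologies, which is compact. For each $E$, the maps in this product that are linear on $E$ and satisfy \eqref{onE} form a nonempty closed set. These sets have the finite intersection property, and a common element belongs to $\partial F(0)$.

Finally, let $\|x\|\le\rho$, $\|h\|\le\rho$ and $U\in\partial F(x)$. The vectors $u_\pm=F(x\pm h)-F(x)\mp Uh$ lie in $K(F(x))$. Hence $\|u_+\|\le\la\ell_x,u_++u_-\ra\le4M^2$, and $\|Uh\|\le4M^2+2M$.
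\end{proof}

\subsection{Arbitrary Closed Orders}

The next theorem shows that some structure is needed, even in Hilbert spaces.

\begin{theorem}\label{thm-closed}
If $\dim Y<\infty$ and $K$ is closed, every continuous $K$-convex function into $Y$ has a subgradient at every point. If $\dim Y=\infty$, there are a closed variable order $K$ with well-based values and a locally Lipschitz $K$-convex $F\colon\RR\to Y$ with $\partial F(0)=\emptyset$.
\end{theorem}
\begin{proof}
Let $\dim Y<\infty$ and choose $w$ with $\la w,u\ra\ge2\|u\|$ on $K(F(\hat x))$. Since $K$ is closed and the unit sphere is compact, $K(F(x))\subseteq\{u\colon\|u\|\le\la w,u\ra\}$ for $x$ near $\hat x$. So Theorem \ref{thm-daniell} applies.

Let $\dim Y=\infty$. Label a normalized basic sequence as $e$, $e_\sigma$, $e_{\sigma,n}$, with $\sigma=\pm1$ and $n\in\ZZ$. Let $E$ be its closed span, and let $\gamma$, $\alpha_\sigma$, $a_{\sigma,n}$ be the corresponding coordinates of $y\in E$. Choose a smooth $\theta\ge0$, supported in $[1/2,2]$, with $\sum_{n\in\ZZ}\theta(2^nx)=1$ for $x>0$. The functions $g_n(x)=x\theta(2^nx)$ are nonnegative, vanish outside $I_n=[2^{-n-1},2^{-n+1}]$, and add up to $x^+=\max\{x,0\}$. The set $N(t)=\{n\colon t\in I_n\}$ has at most three elements. Define
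$$F(x)=x^2e+G(x),\qquad G(x)=\sum_{\sigma=\pm1}\Big((\sigma x)^+e_\sigma+\sum_{n\in\ZZ}g_n(\sigma x)e_{\sigma,n}\Big).$$
The function $G$ is Lipschitz and $|x|\,\|G''(x)\|$ is bounded on $\RR\setminus\{0\}$. Use the second fact when $|x-t|\le|t|/2$ and the first otherwise. This gives $c>0$ such that
\begin{equation}\label{taylor}
|t|\,\|G(x)-G(t)-G'(t)(x-t)\|\le c\,(x-t)^2\quad\text{for all }x\text{ and all }t\ne0 .
\end{equation}
Let $K_t$ be the set of $y\in E$ that satisfy, for $\sigma=\pm1$,
$$\alpha_1=\alpha_{-1},\qquad a_{\sigma,n}\ge0\ \text{ for }n\notin N(\sigma t),\qquad\sum_na_{\sigma,n}\le\alpha_\sigma,\qquad|t|\,\|y-\gamma e\|\le c\gamma .$$
On $K_t$ we have $\|y\|\le(1+c/|t|)\gamma$ if $t\ne0$, and $\|y\|\le\gamma+4\alpha_1$ if $t=0$. So these cones are well-based. The defects of $F$ at $t$ satisfy the four conditions. Indeed, $x^+-(-x)^+$ is linear, $g_n\ge0=g_n(\sigma t)$ for $n\notin N(\sigma t)$, $\sum_ng_n=x^+$, and \eqref{taylor} holds.

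To see that the graph is closed, let $t_k\to t$ and $y^k\to y$ with $y^k\in K_{t_k}$. Only the third condition needs an argument. For a finite set $A\supseteq N(\sigma t)$,
$$\sum_{n\in A}a^k_{\sigma,n}\le\alpha^k_\sigma-\sum_{n\in N(\sigma t_k)\setminus A}a^k_{\sigma,n}.$$
The last sum has at most three terms, and its indices eventually leave every finite set. It tends to $0$, because $y^k\to y$ in norm, the coordinate functionals are uniformly bounded, and the coordinates of $y$ tend to $0$. Hence $y\in K_t$. Extend $\alpha_1-\alpha_{-1}$ to $\tau\in Y^*$. Then $\tau(F(t))=t$, so $K(y):=K_{\tau(y)}$ is closed and $F$ is $K$-convex.

Suppose that $F(x)-xU\in K_0$ for all $x$. Then $U\in E$, and we write $\alpha_\sigma$, $a_{\sigma,n}$ for its coordinates. The first condition gives $\alpha_1-\alpha_{-1}=1$. The second gives $a_{\sigma,n}=0$, since $g_n$ vanishes near $0$. The third then reads $(\sigma x)^+\le(\sigma x)^+-x\alpha_\sigma$ for all $x$. So $\alpha_1=\alpha_{-1}=0$, a contradiction.
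\end{proof}

\section{On Constant Orders}\label{sec-4}

In this section $Y\neq\{0\}$ is a real vector space ordered by a pointed convex cone. Unless a norm is mentioned, no topology is involved.

\begin{definition}
$Y$ has the \emph{subgradient property} if every sublinear operator from a real vector space into $Y$ has a linear minorant. It has the \emph{chain interpolation property} if, for any nonempty chains $A,B\subset Y$ with $a\preceq b$ for all $a\in A$ and $b\in B$, some $y$ satisfies $a\preceq y\preceq b$ for all $a\in A$ and $b\in B$.
\end{definition}

We fix a set $\Lambda$ of cardinality $|\Lambda|>|Y|$. Every function from $\Lambda$ to $Y$ then takes some value infinitely often. For a set $\Gamma$, $\RR^{(\Gamma)}$ is the space of finitely supported real functions on $\Gamma$, with unit vectors $u_\gamma$.

\subsection{Interpolation Between Chains}

We first exclude infinitesimal elements. For a closed cone in a Banach space the conclusion of the next lemma is automatic.

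\begin{lemma}\label{lem-arch}
Let $Y$ have the subgradient property and let $e\succeq0$. Then the cone
$J=\{y\succeq0\colon ny\preceq e\text{ for all }n\in\NN\}$ equals $\{0\}$.
\end{lemma}
\begin{proof}
Let $\Delta=J^\Lambda\times\Lambda$. For $x\in\RR^{(\Lambda\sqcup\Delta)}$, with positive and negative parts $x^+$ and $x^-$, put
$$P(x)=\|x^+\|_2\,e-\sum_{s\in\Lambda}\ \sum_{(f,k)\in\Delta}\min\{x^-_s,x^-_{(f,k)}\}\,f(s).$$
The vector $P(x)+P(x')-P(x+x')$ is the sum of $\alpha e$, with $\alpha\ge0$, and an element of $J-J$. If $\alpha>0$, it is therefore $\succeq0$. If $\alpha=0$, then $(x+x')^+=x^++x'^+$, so the negative parts add as well, and the vector is $\succeq0$ because the minimum is superadditive. Thus $P$ is sublinear.

Let $U$ be a linear minorant and put $y_\gamma=Uu_\gamma$. As $P(-u_\gamma)=0$, we have $y_\gamma\succeq0$. A value $y$ taken at infinitely many indices satisfies $ny\preceq\sqrt n\,e$ for all $n$, and so lies in $J$. Hence $y_\gamma\in J$ for all but at most $|Y|$ indices. In particular, there is a surjection $g$ from $\Lambda_0=\{s\in\Lambda\colon y_s\in J\}$ onto $J$. Define $f(s)=y_s+g(s)$ on $\Lambda_0$ and $f(s)=0$ elsewhere. Choose $k$ such that $y:=y_{(f,k)}\in J$. From $P(-u_s-u_{(f,k)})=-f(s)$ we get $y\succeq g(s)$ for all $s\in\Lambda_0$. So $y$ is the greatest element of $J$. Then $2y\preceq y$, whence $y=0$ and $J=\{0\}$.
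\end{proof}

The main construction comes next. Let $\kappa_+$ and $\kappa_-$ be limit ordinals. Let $(b_i)_{i<\kappa_+}$ be decreasing and $(a_j)_{j<\kappa_-}$ increasing, with $a_j\preceq b_i$ for all $i,j$. Put $e=b_0-a_0$.

We use two disjoint trees $\cT_\pm=\bigcup_{i<\kappa_\pm}\Lambda^{i+1}$. The elements of $\Lambda^{i+1}$ are the \emph{nodes of level $i$}. Two distinct nodes of the same tree and level are \emph{siblings} if they differ only in the last entry. Let $\mathcal B=\Lambda^{\kappa_+}\times\Lambda^{\kappa_-}$ be the set of pairs of branches. For $\eta=(\eta_+,\eta_-)\in\mathcal B$, let $\eta_\pm[i]\in\cT_\pm$ be the initial segment of $\eta_\pm$ of level $i$. Put $\Gamma=\cT_+\sqcup\cT_-\sqcup\mathcal B$.

\begin{lemma}\label{lem-tree}
There is a sublinear $P\colon\RR^{(\Gamma)}\to Y$ such that
\begin{itemize}
\item[i)] $P(-u_s)=0$ for every node $s$;
\item[ii)] $P(u_{s_1}+\dots+u_{s_n})=e$ whenever $s_1,\dots,s_n$ are pairwise siblings;
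\item[iii)] $P(u_\eta-u_{\eta_+[i]})\preceq b_i$ and $P(-u_\eta-u_{\eta_-[j]})\preceq-a_j$ for all $\eta\in\mathcal B$, $i<\kappa_+$, $j<\kappa_-$.
\end{itemize}
If $Y$ is a Banach space with a normal cone, then $P$ is Lipschitz for the $\ell_1$ norm.
\end{lemma}
\begin{proof}
\emph{Step 1: scalar functionals.} Call $\omega\subseteq\cT_\pm$ \emph{thin} if it contains no two siblings. For $i<\kappa_\pm$, let $\mathcal B_\pm(\omega,i)$ be the set of $\eta\in\mathcal B$ such that $\eta_\pm[k]\in\omega$ for all $k$ with $i\le k<\kappa_\pm$. For $x\in\RR^{(\Gamma)}$ define
$$q_\pm(x)=\max_\omega\sum_{s\in\omega}x_s,\qquad
g^\pm_i(x)=\max_\omega\Big(\sum_{s\in\omega}x_s+\sum_{\eta\in\mathcal B_\pm(\omega,i)}\max\{\pm x_\eta,0\}\Big),$$
where $\omega$ runs over the thin subsets of $\cT_\pm$, including the empty set. These functionals are sublinear. For fixed $x$, the function $i\mapsto g_i^\pm(x)$ is nondecreasing and takes finitely many values. We claim that
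\begin{equation}\label{eventual}
g^\pm_i(x)=q_\pm(x)+\sum_{\eta\in\mathcal B}\max\{\pm x_\eta,0\}\quad\text{for all large }i<\kappa_\pm .
\end{equation}
The inequality $\le$ is clear. For the converse, consider the finitely many branches $\eta_\pm$ with $x_\eta\ne0$. Choose $i$ above the levels of all nodes of $\cT_\pm$ in the support of $x$, and above the first level at which any two of these branches differ. At levels $k\ge i$, nodes on two different such branches differ before their last entry, so they are not siblings. Take a thin subset of the support of $x$ that attains $q_\pm(x)$, and add all the nodes $\eta_\pm[k]$ with $k\ge i$ and $x_\eta\neq0$. The resulting set is thin and gives \eqref{eventual}.

Put $r(x)=\sum_{\eta\in\mathcal B}x_\eta$. Define a real function $\Phi(x)$ on $\kappa_+\sqcup\kappa_-$ by
$$\Phi(x)(i)=g_i^+(x)+q_-(x)\quad(i<\kappa_+),\qquad\Phi(x)(j)=g_j^-(x)+q_+(x)+r(x)\quad(j<\kappa_-).$$
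The operator $\Phi$ is sublinear for the pointwise order. By \eqref{eventual}, $\Phi(x)$ has the \emph{same} eventual value on both ordinals, namely $q_+(x)+q_-(x)+\sum_\eta\max\{x_\eta,0\}$.

\emph{Step 2: transfer to $Y$.} Let $\chi_i^\pm$ be the indicator function of $[0,i)\subset\kappa_\pm$, for $i<\kappa_\pm$. Let $Z$ be the span of these functions and of the constant $1$. By Step 1, $\Phi(x)\in Z$. The functions $1$ and $\chi^\pm_i$, $i>0$, are linearly independent, so we may define a linear $T\colon Z\to Y$ by
$$T1=e,\qquad T\chi_i^+=b_0-b_i,\qquad T\chi_j^-=a_j-a_0 .$$
A nonnegative element of $Z$ is a nonnegative combination of indicators of sets of the forms $[i,i')\subset\kappa_+$, $[j,j')\subset\kappa_-$ and $[i,\kappa_+)\sqcup[j,\kappa_-)$. Their images are $b_i-b_{i'}$, $a_{j'}-a_j$ and $b_i-a_j$. Hence $T$ is positive, and
$$P(x)=r(x)\,a_0+T\Phi(x)$$
is sublinear.

\emph{Step 3: the inequalities.} For the vectors in i) and ii) we have $r=0$, and $\Phi$ equals $0$ and $1$, respectively.

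Let $x=u_\eta-u_{\eta_+[i]}$. Then $r(x)=1$, $q_\pm(x)=0$, $g^-_k(x)=0$ and $g^+_k(x)\le1$ for all $k$. If $k\le i$, then $\eta\in\mathcal B_+(\omega,k)$ forces $\eta_+[i]\in\omega$, so $g_k^+(x)=0$. Thus $\Phi(x)\le1-\chi_i^+$ and $P(x)\preceq a_0+e-(b_0-b_i)=b_i$.

Let $x=-u_\eta-u_{\eta_-[j]}$. In the same way, $r(x)=-1$, $q_\pm(x)=0$, $g^+_k(x)=0$ and $g^-_k(x)\le1$ for all $k$, and $g^-_k(x)=0$ for $k\le j$. Thus $\Phi(x)\le-\chi_j^-$ and $P(x)\preceq-a_0-(a_j-a_0)=-a_j$.

Finally, $|\Phi(x)-\Phi(x')|\le2\|x-x'\|_1$ pointwise. So $T\Phi(x)-T\Phi(x')$ lies between $\pm2\|x-x'\|_1e$, which gives the last assertion.
\end{proof}

\begin{theorem}\label{thm-chain}
Every ordered vector space with the subgradient property has the chain interpolation property.
\end{theorem}
\begin{proof}
If $A$ has a greatest element or $B$ has a least element, that element interpolates. Otherwise, pass to a well-ordered cofinal family $(a_j)_{j<\kappa_-}$ in $A$ and to a reverse well-ordered coinitial family $(b_i)_{i<\kappa_+}$ in $B$. Both ordinals are limits. Let $U$ be a linear minorant of the operator $P$ in Lemma \ref{lem-tree}.

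Fix one of the two trees, a level $i$ and a sequence in $\Lambda^i$. Consider the nodes $s$ obtained by appending one entry to this sequence. They are pairwise siblings, and infinitely many of them share a value $y=Uu_s$. By i) and ii), $y\succeq0$ and $ny\preceq e$ for all $n$. Lemma \ref{lem-arch} gives $y=0$.

So every sequence can be extended to a node $s$ with $Uu_s=0$. By transfinite recursion we obtain $\eta\in\mathcal B$ such that
$$Uu_{\eta_+[i]}=0\quad(i<\kappa_+),\qquad Uu_{\eta_-[j]}=0\quad(j<\kappa_-).$$
Now iii) yields $a_j\preceq Uu_\eta\preceq b_i$ for all $i$ and $j$.
\end{proof}

\subsection{The Converse of Valadier's Theorem}

\begin{theorem}\label{thm-lattice}
For a vector lattice $Y$, the following are equivalent.
\begin{itemize}
\item[i)] $Y$ is Dedekind complete.
\item[ii)] Every convex operator from a vector space into $Y$ has, at every point, a linear operator satisfying the subgradient inequality.
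\item[iii)] $Y$ has the subgradient property.
\end{itemize}
If $Y$ is a Banach lattice, they are also equivalent to each of the following.
\begin{itemize}
\item[iv)] Every continuous convex operator from a Banach space into $Y$ has a subgradient at every point.
\item[v)] For every set $\Gamma$, every continuous sublinear operator $\ell_1(\Gamma)\to Y$ has a linear minorant.
\end{itemize}
\end{theorem}
\begin{proof}
The implication i)$\Rightarrow$ii) is Valadier's \cite{Val}: apply the Hahn--Banach--Kantorovich theorem to $d\mapsto\inf_{t>0}(F(\hat x+td)-F(\hat x))/t$. In a Banach lattice the resulting operator is bounded by normality, as in Proposition \ref{prop-suff}, so ii)$\Rightarrow$iv). The implications ii)$\Rightarrow$iii) and iv)$\Rightarrow$v) are immediate.

By Theorem \ref{thm-chain}, iii) implies chain interpolation. So does v). Indeed, the operator $P$ of Lemma \ref{lem-tree} extends by continuity to a sublinear operator on $\ell_1(\Gamma)$, and Lemma \ref{lem-arch} is not needed because the cone is closed.

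It remains to deduce i) from chain interpolation. Let $A\neq\emptyset$ be bounded above, and let $B$ be the set of its upper bounds. Take a nonempty chain $D\subseteq B$, and let $A'\supseteq A$ be the set of lower bounds of $D$. By interpolation, every nonempty chain in $A'$ has an upper bound in $A'$. So $A'$ has a maximal element, which is its greatest element because $A'$ is closed under finite suprema. This element lies in $B$ and is a lower bound of $D$. By Zorn's lemma, $B$ has a minimal element. As $B$ is closed under finite infima, that element is $\sup A$.
\end{proof}

\begin{remark}
Large domains cannot be avoided. If $Y$ is only Dedekind $\sigma$-complete and $X$ has countable dimension, a linear minorant is obtained by applying the operation $q\mapsto q_h$ of Lemma \ref{lem-feldman} along a basis, with infima in place of limits.
\end{remark}

For $Y=C(Q)$ the theorem becomes a statement about selections.

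\begin{corollary}
A compact Hausdorff space $Q$ is extremally disconnected if and only if every upper and lower semicontinuous mapping from $Q$ to the nonempty compact convex subsets of a Hausdorff locally convex space has a continuous selection.
\end{corollary}
\begin{proof}
The graph of such a mapping is compact and projects onto $Q$. If $Q$ is extremally disconnected, the projection has a continuous right inverse by Gleason's theorem \cite{Gle}.

Conversely, let $P\colon X\to C(Q)$ be continuous and sublinear on a Banach space $X$. The sets $\Psi(q)=\{x^*\in X^*\colon x^*\le P(\cdot)(q)\}$ are nonempty, convex, weak$^*$ compact and uniformly bounded, and $\Psi$ has closed graph. The support function of $\Psi(q)$ is $P(\cdot)(q)$. Hence the image of $\Psi(q)$ under any weak$^*$ continuous linear map into $\RR^n$ is Hausdorff continuous in $q$. So $\Psi$ is upper and lower semicontinuous for the weak$^*$ topology. A continuous selection defines a linear minorant of $P$. By Theorem \ref{thm-lattice}, $C(Q)$ is Dedekind complete, which means that $Q$ is extremally disconnected \cite[Section 2.1]{MN}.
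\end{proof}

Outside lattices, the conclusion of Theorem \ref{thm-chain} cannot be strengthened to the existence of infima.

\begin{example}\label{ex-nonlattice}
Let $\lambda$ be the limit along a free ultrafilter on $\NN$. Order $\ell_\infty\times\RR$ by the cone $\{(y,w)\colon y\ge0,\ |w|\le\lambda(y)\}$. If $(p,r)$ is sublinear, take a linear $V\le p$ and put $h=\lambda\circ(p-V)\geq0$. Then $r+h$ is sublinear and $r-h$ is superlinear, so some linear $m$ lies between them, and $(V,m)$ is a minorant of $(p,r)$. Thus the subgradient property holds. However, the decreasing sequence $(1_{[n,\infty)},0)$ has the lower bounds $(0,1)$ and $(0,-1)$, and no lower bound dominates both.
\end{example}

\section{The Algorithm and Its Convergence}\label{sec-5}

We return to problem \eqref{prob}, with $X$ a Hilbert space and $Y$ a Banach space.

\medskip
\noindent{\bf Assumptions}
\begin{itemize}
\item[(A1)] $K$ is closed, and $F$ is continuous and $K$-convex.
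\item[(A2)] Either the cones $K(F(x))$ lie in one Daniell cone near each point of $C$, or $Y$ is reflexive and $K$ has the form \eqref{bp}.
\item[(A3)] $S_*\ne\emptyset$, and $K(F(x^*))\subseteq K(F(x))$ for all $x^*\in S_*$ and $x\in C$.
\end{itemize}
The inclusion in (A3) and the sets $H(x,U)=\{z\in X\colon F(x)+U(z-x)\in-K(F(x))\}$ are those of \cite{BBL}. We combine them with the shrinking projection scheme of Takahashi, Takeuchi and Kubota \cite{TTK}, which keeps all previous cuts.

\medskip
\noindent{\bf Initialization step.} Choose $x^0\in C$ and put $C_0=C$.

\smallskip
\noindent{\bf Iterative step.} Choose $U^k\in\partial F(x^k)$, put $C_{k+1}=C_k\cap H(x^k,U^k)$, and let $x^{k+1}$ be the projection of $x^0$ onto $C_{k+1}$.

\begin{theorem}
Under (A1)--(A3) the algorithm is well defined, and $(x^k)_{k\in\NN}$ converges in norm to the point of $S_*$ nearest to $x^0$.
\end{theorem}
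\begin{proof}
By Proposition \ref{prop-suff} or Theorem \ref{thm-bp}, subgradients exist on $C$ and are locally bounded. For $x^*\in S_*$, \eqref{subgrad} and (A3) give
$$F(x^k)+U^k(x^*-x^k)\in F(x^*)-K(F(x^k))\subseteq-K(F(x^k)).$$
So every closed convex set $C_k$ contains $S_*$, and $\|x^k-x^0\|\le{\rm dist}(x^0,S_*)$. For $l\ge k$ we have $x^l\in C_k$, and therefore
$$\|x^l-x^k\|^2\le\|x^l-x^0\|^2-\|x^k-x^0\|^2 .$$
Hence $(x^k)$ converges to some $\bar x\in C$, and $(U^k)$ is bounded. Letting $k\to\infty$ in $F(x^k)+U^k(x^{k+1}-x^k)\in-K(F(x^k))$ gives $\bar x\in S_*$. Thus $\bar x$ is the projection of $x^0$ onto the closed convex set $\bigcap_kC_k\supseteq S_*$, and it is the unique nearest point of $S_*$.
\end{proof}

\section{Final Remarks}\label{sec-6}

For a Banach lattice $Y$, the results give three distinct thresholds. Continuous convex functions always have subgradients
\begin{itemize}
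\item for the constant order, exactly when $Y$ is Dedekind complete;
\item for all closed variable orders inside the positive cone, exactly when that cone is Daniell, that is, when the norm is order continuous \cite[Section 2.4]{MN};
\item for all closed variable orders, exactly when $Y$ is finite dimensional.
\end{itemize}

Some questions are not settled here. For constant cones that are not lattices, Theorem \ref{thm-chain} gives a necessary condition, and Example \ref{ex-nonlattice} shows that the known completeness conditions are not necessary, but we have no exact characterization. We have not determined whether reflexivity can be dropped from Theorem \ref{thm-bp}. Finally, under (A1) and (A2) the subgradients required by Algorithms $R$ and $S$ of \cite{BBL} exist in Hilbert spaces, but our convergence proof applies only to the variant that keeps all cuts.

\end{document}
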